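# Dimension-Free Approximation Algorithms for Landmark Discovery from Black Box Models with Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A qualitative model divides the range of each input variable at a few landmarks. For most numerical models no small set of landmarks is exact, so the natural goal is to compete with the best set of a given size. We measure a set by its *ambiguity*, the probability that two random inputs with the same qualitative description have different qualitative outputs. For an arbitrary black box whose $d$ inputs are independent with known distributions, we find at most $K$ landmarks whose expected ambiguity is at most $(K+1)/(K+1-k)$ times that of the best $k\le K$ landmarks, plus $\varepsilon$. The ratio does not depend on $d$. Landmarks may be counted per variable, with $\tilde O(d^3K^3\varepsilon^{-2})$ queries, or in total, with $\tilde O(K^3\varepsilon^{-2}\log 2d)$ queries. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio is optimal for polynomial time. This holds for all $1\le k\le K$ per variable under the Unique Games Conjecture, and asymptotically for every fixed $k/K<1$ in total under the Small Set Expansion Hypothesis.

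## 1 Introduction

Qualitative reasoning replaces a quantity by its position relative to a few comparison points [Forbus, 1984]. A good model makes only the distinctions that its task needs [Sachenbacher and Struss, 2001]. In practice these must often be extracted from simulation code that can only be run [Struss, 2003].

[Sanghi et al., 2005] formulated this as *landmark discovery*. Their algorithm is efficient when the output is constant on the cells of a grid and those cells are large. Both conditions are restrictive. A curved boundary needs more exact landmarks as the measurements get finer, and cutting each of $d$ variables in half already gives cells of relative volume $2^{-d}$.

This paper drops both conditions and asks for nearly the best abstraction within a budget. We assume that the inputs are independent with known distributions, for example uniform. We assume nothing about the model. Our algorithms use $K$ landmarks and, in expectation and up to an additive $\varepsilon$, come within a factor

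$$\frac{K+1}{K+1-k}$$

of the ambiguity of the best $k$ landmarks. With one landmark per variable the factor is 2, however many variables there are. Enlarging any budget by a factor $1+1/\gamma$ brings it down to $1+\gamma$. Similar bounds hold for classification error and for a budget on the number of cells. The number of queries does not depend on the granularity of the inputs.

For ambiguity under the two landmark budgets we also prove that the factor is optimal, under the complexity assumptions stated in the abstract. We know of no earlier ratio independent of $d$ for variables with more than two values, even when the whole table of the model is given.

Section 2 gives examples and Section 3 fixes terminology. Section 4 contains the algorithms, their analysis and the hardness results. Section 5 compares them with earlier work, and Section 6 lists open problems.

## 2 Black Box Landmark Discovery on a Budget

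Consider the pipe flow example of [Sanghi et al., 2005]. The type of flow depends on the Reynolds number, which is proportional to the product of velocity and diameter. Over a whole interval of velocities, each one is critical for some diameter. An exact abstraction therefore keeps essentially all of them. A modeler who can afford ten landmarks must accept some ambiguity, and wants as little as possible.

The difficulty is that the variables interact. Suppose that each of $d$ sensors has two critical values and may keep one landmark. Dropping the upper value of a sensor hides a fault of that sensor, at cost 1. Dropping the lower value of any sensor hides a single system-wide fault, at cost 1.01, paid only once. Optimizing the sensors separately, or one after another, keeps every lower value and pays $d$. The best choice pays 1.01. Black boxes with such costs, up to scaling and a small error, are built in the proof of Theorem 3.

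Our algorithms therefore do not minimize the information lost on a variable. They spread the loss evenly over the intervals they create. A competitor with few landmarks can enter only a few of these intervals, and we show that it must pay for all the others.

## 3 Definitions and Terminology

The input $X=(X_1,\dots,X_d)$ has independent coordinates. Variable $j$ takes the values $1,\dots,n_j$, where $n_j\le n$, with positive probabilities $p_j(a)$. We are given the cumulative probabilities $P_j(a)$. A *query* at an input $x$ returns $f(x)\in\tau$, where $\tau$ is the finite set of *target distinctions*.

A *landmark* $\ell\in\{2,\dots,n_j\}$ of variable $j$ separates $\ell-1$ from $\ell$. A landmark set $\mathcal L=(\mathcal L^1,\dots,\mathcal L^d)$ divides the input space into a grid of *cells*.

**Definition** The *ambiguity* $\mathrm{amb}(\mathcal L)$ is $\Pr[f(X)\ne f(X')]$, where $X'$ is a fresh input conditioned to lie in the cell of $X$. The *error* $\mathrm{err}(\mathcal L)$ is the least value of $\Pr[f(X)\neq h(X)]$ over all $h$ that are constant on cells.

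Let $F(x)\in\mathbb R^\tau$ be the indicator vector of $f(x)$. Write $\langle g,h\rangle=\mathbb E[g\cdot h]$ and $\|g\|^2=\langle g,g\rangle$. Then

$$\mathrm{amb}(\mathcal L)=1-\big\|\mathbb E[F\mid\text{cell}]\big\|^2=\min\{\|F-g\|^2: g\text{ is constant on cells}\}.\tag{1}$$

Hence adding landmarks never increases ambiguity, and $\mathrm{amb}\le2\,\mathrm{err}$.

**Definition** A random set $\mathcal L$ is *$(\rho,\varepsilon)$-competitive* with $\mathcal L_*$ if

$$\begin{aligned}\mathbb E\,\mathrm{amb}(\mathcal L)&\le(1+\rho)\,\mathrm{amb}(\mathcal L_*)+\varepsilon,\\ \mathbb E\,\mathrm{err}(\mathcal L)&\le(1+2\sqrt\rho+2\rho)\,\mathrm{err}(\mathcal L_*)+\varepsilon.\end{aligned}$$

We let the value $a$ of variable $j$ occupy the interval $[P_j(a-1),P_j(a))$. This makes $f$ a function on $[0,1)^d$ with the uniform distribution. We then lay the $d$ ranges end to end on the line $[0,d)$, so that the point $s$ of variable $j$ lies at $j-1+s$. A landmark $\ell\in\mathcal L^j$ has *position* $j-1+P_j(\ell-1)$.

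A *segment* is an interval $J=[a,b)$ of this line. It may be empty or span several variables. Its part in variable $j$ is $J^j=\{s\in[0,1):j-1+s\in J\}$. To *blur* $J$ at a point $x$, independently redraw every coordinate $x_j\in J^j$ uniformly from $J^j$. Let $A_Jg(x)$ be the expected value of $g$ at the resulting point.

The operator $A_J$ is a conditional expectation, hence an orthogonal projection. The operators of disjoint segments commute, because in each variable they average over disjoint intervals.

For a family $\mathcal J$ of disjoint segments let $\Pi=\prod_{J\in\mathcal J}A_J$. Obtain $y$ from a uniform $x$ by blurring all of them, and put

$$\Phi(\mathcal J)=\Pr[f(x)\ne f(y)]=1-\|\Pi F\|^2 .$$

The *loss* of a further disjoint segment $J=[a,b)$, relative to $\mathcal J$, is

$$\mathrm{loss}(a,b)=\Phi(\mathcal J\cup\{J\})-\Phi(\mathcal J)=\|\Pi(I-A_J)F\|^2.\tag{2}$$

The notation $\tilde O(T)$ hides powers of $\log T$. Running times count arithmetic operations and queries.

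## 4 Algorithms and analysis

We first split one variable evenly. We then treat $d$ variables, with separate budgets and with a shared budget.

By Hoeffding's inequality, $O(\xi^{-2}\log(1/\eta))$ queries estimate a loss within $\xi$ with probability $1-\eta$. Each algorithm has a fixed bound on its number of estimates, and respects its budget whatever their values. We choose $\eta$ so that all estimates are accurate with probability at least $1-\varepsilon/2$. The proofs assume that they are. Failure adds at most $\varepsilon/2$ to the expected ambiguity and error.

**Lemma 1.** *Fix $\mathcal J$, and consider segments disjoint from it.*

1. *The loss is monotone under inclusion. Moving an endpoint by $t$ changes it by at most $2t$.*
2. *If $J$ and $J'$ are disjoint and lie within the same variable, adding $J'$ to $\mathcal J$ does not change the loss of $J$.*
3. *Fix one endpoint and let $c\ge1$. Suppose the loss is at most $\lambda+c\xi$ at one position of the other endpoint, and at least $\lambda-c\xi$ at a second. Then binary search, with $O(\log(d/\xi))$ estimates, finds a position between them whose loss is within $(c+1)\xi$ of $\lambda$.*

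PROOF: (1) Enlarging $J$ shrinks the range of $A_J$, so $\|(I-A_J)\Pi F\|$ does not decrease. Now extend $J$ by a piece of length $t$ within variable $j$. The two blurred points can be coupled to agree unless $x_j$, or its redrawn value for the longer segment, lies in that piece. This has probability at most $2t$. A general move is a sequence of such extensions or their reverses.

(2) The function $(I-A_J)g$ vanishes unless $x_j\in J^j$. Hence $A_{J'}(I-A_J)=I-A_J$.

(3) Estimate the loss at the midpoint. Let the midpoint replace the first position if the estimate is at most $\lambda$, and the second otherwise. This preserves both inequalities. Once the positions are within $\xi/2$, part 1 shows that every point between them will do. ■

### 4.1 Landmark Discovery on one input variable

Suppose that $\mathcal J$ covers $[0,j-1)$. We want to cut $[j-1,j)$ into $m$ segments of nearly equal loss. By Lemma 1(2), we may measure all these losses relative to $\mathcal J$.

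**Algorithm 1** *Split*$(j,m,\xi)$

1. A *trial* at level $\lambda$ starts at $c_0=j-1$. For $i=1,\dots,m$, it estimates $\mathrm{loss}(c_{i-1},j)$. If the estimate is at most $\lambda$, it sets $c_i=\dots=c_m=j$ and *succeeds*. Otherwise it finds $c_i\in[c_{i-1},j]$ with $\mathrm{loss}(c_{i-1},c_i)$ within $2\xi$ of $\lambda$. A trial that never succeeds *fails*.
2. Count level 0 as failed, with all $c_i=j-1$, and level 1 as successful, with $c_1=\dots=c_m=j$. Bisect until there are a failed level $\lambda$ and a successful level at most $\lambda+\xi$. Let $l_i$ be the $i$th point of the failed trial, and let $r_i$ be the larger of the $i$th points of the two trials.
3. Set $t_m=j$. For $i=m-1,\dots,1$, find $t_i\in[l_i,\min(r_i,t_{i+1})]$ with $\mathrm{loss}(t_i,t_{i+1})$ within $4\xi$ of $\lambda$.
4. Set $t_0=j-1$ and output the segments $[t_i,t_{i+1})$.

**Lemma 2.** *Algorithm Split makes $O(m\log^2(d/\xi))$ estimates. All $m$ of its segments have loss within $4\xi$ of one number $\lambda\ge0$.*

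PROOF: The searches in step 1 are possible by Lemma 1(3) with $c=1$. We have $\mathrm{loss}(l_i,l_{i+1})\ge\lambda-2\xi$. The segment $[r_i,r_{i+1})$ lies inside a segment of one of the two trials, so its loss is at most $\lambda+3\xi$.

Suppose $l_{i+1}\le t_{i+1}\le r_{i+1}$, as holds for $i=m-1$. By monotonicity,

$$\mathrm{loss}(l_i,t_{i+1})\ge\lambda-2\xi,\qquad \mathrm{loss}(\min(r_i,t_{i+1}),t_{i+1})\le\lambda+3\xi .$$

So Lemma 1(3) with $c=3$ finds $t_i$, and $l_i\le t_i\le r_i$. For $i=0$ both inequalities concern $[t_0,t_1)$ itself, since $l_0=r_0=t_0$. There are $O(m\log(1/\xi))$ searches in all. ■

When $d=1$, any $k$ landmarks enter at most $k$ of the $m$ segments. They can thus recover at most about $k/m$ of the total loss. We next show that this survives all interactions between variables.

### 4.2 Landmark Discovery with $d$ input variables

**Problem 1 (Landmark Discovery: Separate Budgets).**
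INPUT: *A black box $f$ with independent inputs of known distributions, an integer $K\ge1$, and $\varepsilon\in(0,1)$.*
OUTPUT: *A set $\mathcal L$ of small ambiguity with $|\mathcal L^j|\le K$ for every $j$.*

Suppose that segments $J_1,\dots,J_r$ partition $[0,d)$. We call their non-integer endpoints *marks*. A mark may fall inside the interval occupied by one value, so we *round* the marks as follows. Draw independent uniform $U_1,\dots,U_d\in[0,1)$, and let

$$z_j(a)=P_j(a-1)+U_j\,p_j(a).$$

Put $\ell$ in $\mathcal L^j$ if there is a mark $j-1+s$ with $z_j(\ell-1)<s\le z_j(\ell)$. Each mark gives at most one landmark.

**Algorithm 2** *Even-LD*$(K,\varepsilon)$

1. Let $m=K+1$, $\xi=\varepsilon/(24md)$ and $\mathcal J=\emptyset$.
2. For $j=1,\dots,d$, add the output of *Split*$(j,m,\xi)$ to $\mathcal J$.
3. Round the marks and output the landmarks.

We say that $\mathcal L_*$ *hits* a segment if the segment contains the position of one of its landmarks. The next lemma is the center of the paper.

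**Lemma 3.** *Let $J_1,\dots,J_r$ be disjoint segments, and measure the loss of each relative to its predecessors. Let $\mathcal L_*$ be any landmark set.*

1. *The segments not hit by $\mathcal L_*$ have total loss at most $\mathrm{amb}(\mathcal L_*)$.*
2. *Suppose the segments cover $[0,d)$, and those that are hit have total loss $\Gamma\le\rho\,(\mathrm{amb}(\mathcal L_*)+\beta)$, where $\rho,\beta\ge0$. Then the rounded set $\mathcal L$ is $\big(\rho,(\rho+\sqrt\rho)\beta\big)$-competitive with $\mathcal L_*$.*

PROOF: Let $\Pi_i=A_{J_1}\cdots A_{J_i}$, with $\Pi_0=I$, and let

$$D_i=\Pi_{i-1}-\Pi_i=\Pi_{i-1}(I-A_{J_i}).$$

The $\Pi_i$ are nested orthogonal projections, so the $D_i$ are mutually orthogonal projections. By (2), the loss of $J_i$ is $\|D_iF\|^2$.

Let $g$ be constant on the cells of $\mathcal L_*$. If $J_i$ is not hit, blurring it never moves a point out of its cell. Thus $A_{J_i}g=g$, and

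$$D_ig=0\quad\text{whenever }J_i\text{ is not hit}.\tag{3}$$

Therefore

$$\sum_{J_i\text{ not hit}}\|D_iF\|^2=\sum_{J_i\text{ not hit}}\|D_i(F-g)\|^2\le\|F-g\|^2 .$$

Minimizing over $g$ proves part 1.

For part 2, the marks divide $[0,1)^d$ into boxes, and $u=\Pi_rF$ is the average of $F$ on each box. Since $\sum_iD_i=I-\Pi_r$, part 1 gives

$$\|F-u\|^2\le\mathrm{amb}(\mathcal L_*)+\Gamma\le(1+\rho)\,\mathrm{amb}(\mathcal L_*)+\rho\beta.\tag{4}$$

Let $h$ be the indicator vector of a most likely output in each box, and let $e=1-\langle F,h\rangle$ be its error. Define $h_*$ and $e_*=\mathrm{err}(\mathcal L_*)$ in the same way for the cells of $\mathcal L_*$. Then $\langle F,h\rangle=\langle u,h\rangle\ge\langle u,h_*\rangle$. Let $D$ be the sum of the $D_i$ over the hit segments. Using (3) for $h_*$, and $\|h_*-F\|^2=2e_*$, we get

$$\begin{aligned}e-e_*&\le\langle F-u,h_*\rangle=\langle DF,h_*\rangle\\&=\Gamma+\langle DF,h_*-F\rangle\le\Gamma+\sqrt{2\Gamma e_*}.\end{aligned}$$

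Since $\Gamma\le2\rho(e_*+\beta/2)$, this yields

$$e\le e_*+(2\rho+2\sqrt\rho)(e_*+\beta/2).\tag{5}$$

It remains to round. Let $X$ be a random input independent of $U$. The point $z(X)=(z_1(X_1),\dots,z_d(X_d))$ is uniform in $[0,1)^d$, and the model takes the value $f(X)$ there. For each fixed $U$, the map $z$ sends every cell of $\mathcal L$ into one box. So $u\circ z$ and $h\circ z$ are constant on the cells of $\mathcal L$. Averaging over $U$ gives $\mathbb E\,\mathrm{amb}(\mathcal L)\le\|F-u\|^2$ and $\mathbb E\,\mathrm{err}(\mathcal L)\le e$. Now apply (4) and (5). ■

**Theorem 1.** *For every instance of Problem 1, Algorithm Even-LD outputs at most $K$ landmarks per variable. It makes $\tilde O(d^3K^3\varepsilon^{-2})$ queries and runs in time polynomial in $d$, $K$, $1/\varepsilon$ and $\log n$. For every $k\le K$, its output is $\big(\frac{k}{K+1-k},\varepsilon\big)$-competitive with every $\mathcal L_*$ that has at most $k$ landmarks per variable. In particular,*

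$$\mathbb E\,\mathrm{amb}(\mathcal L)\le\frac{K+1}{K+1-k}\,\mathrm{amb}(\mathcal L_*)+\varepsilon .$$

PROOF: Let $\lambda_j$ be the level of variable $j$ in Lemma 2, and let $\rho=k/(m-k)$. In each variable at most $k$ segments are hit. Lemma 3(1) gives

$$\mathrm{amb}(\mathcal L_*)\ge(m-k)\sum_j(\lambda_j-4\xi).$$

Hence

$$\Gamma\le k\sum_j(\lambda_j+4\xi)\le\rho\big(\mathrm{amb}(\mathcal L_*)+8(m-k)d\xi\big).$$

The additive term in Lemma 3(2) is then $8d\xi\big(k+\sqrt{k(m-k)}\big)\le12md\xi=\varepsilon/2$.

There are $O(dm\log^2(d/\xi))$ estimates, each using $\tilde O(\xi^{-2})$ queries. A query is prepared by $O(d)$ binary searches among the marks and the cumulative probabilities. ■

**Corollary 1.1.** *With the same budget of $k$ landmarks per variable as the competitor, the expected ambiguity is at most $k+1$ times the optimum, plus $\varepsilon$.*

### 4.3 Landmark Discovery with a shared budget

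Often most variables deserve no landmark, and the algorithm should decide where to spend the budget. Fix *prices* $1=w_1\ge w_2\ge\dots>0$ with infinite sum, and define

$$\mathrm{cost}(\mathcal L)=\sum_j\big(w_1+\dots+w_{|\mathcal L^j|}\big).$$

The cost of a set of marks is defined in the same way. If $w_i=1$, the cost is the number of landmarks. If $w_i=\log_2(1+1/i)$, it is the logarithm of the number of cells.

**Problem 2 (Landmark Discovery: Shared Budget).**
INPUT: *A black box $f$ with independent inputs of known distributions, prices $w_i$, a bound $B\ge1$, and $\varepsilon\in(0,1)$.*
OUTPUT: *A set $\mathcal L$ of small ambiguity with $\mathrm{cost}(\mathcal L)<B$.*

Let $M$ be the least integer with $w_1+\dots+w_M\ge B$. Since prices do not increase, any $M$ marks cost at least $B$. The algorithm moves along $[0,d)$ and places a mark whenever the loss pays for it.

**Algorithm 3** *Sweep-LD*$(B,\varepsilon)$

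1. Let $\delta=\varepsilon/(9B)$ and $\xi=\delta w_M/2$.
2. A *sweep* at level $\lambda$ starts with $a=0$ and $\mathcal J=\emptyset$. It repeats the following steps, and *succeeds* when $a=d$.
   - If $a$ is an integer, let $b=d$ and $w=w_1$. Otherwise let $b=\lceil a\rceil$ and $w=w_{i+1}$, where $i$ is the number of marks in $(b-1,b)$.
   - If the estimate of $\mathrm{loss}(a,b)$ is at most $\lambda w$, let $t=b$. Otherwise find a non-integer $t\in(a,b)$ with $\mathrm{loss}(a,t)$ within $2\xi$ of $\lambda w$, and mark it.
   - Add $[a,t)$ to $\mathcal J$ with *price* $w$, and set $a=t$. If the marks now cost at least $B$, the sweep *fails*.
3. Count level 0 as failed, and level 1 as successful with the single segment $[0,d)$ of price 1. Bisect until there are a failed level $\lambda$ and a successful level at most $\lambda+\delta$.
4. Round the marks of that successful sweep and output the landmarks.

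**Theorem 2.** *For every instance of Problem 2, Algorithm Sweep-LD outputs a set of cost less than $B$. It makes $\tilde O(MB^2w_M^{-2}\varepsilon^{-2}\log2d)$ queries, in time polynomial in this bound, $d$ and $\log n$. Its output is $\big(\frac{B_*}{B-B_*},\varepsilon\big)$-competitive with every $\mathcal L_*$ of cost at most $B_*<B$.*

PROOF: The searches are possible by Lemma 1(3), whose proof allows any $t$ in the final interval. A sweep places at most $M$ marks, so every price it uses is at least $w_M$. Thus, at level $\lambda$, a segment of price $w$ has loss at most $(\lambda+\delta)w$. If the segment ends in a mark, its loss is also at least $(\lambda-\delta)w$, and that mark raises the cost by exactly $w$.

In any sweep, the segments that meet $(j-1,j)$ have prices $w_1,w_2,\dots$ in this order. Indeed, the first starts at an integer, and the others start at successive marks. The set $\mathcal L_*^j$ hits at most $|\mathcal L_*^j|$ of them. Summing over $j$, the hit segments have total price at most $B_*$.

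Consider the failed sweep. Its segments that end in marks have total price at least $B$. Those among them that are not hit have total price at least $B-B_*$. By Lemma 3(1),

$$\mathrm{amb}(\mathcal L_*)\ge(\lambda-\delta)(B-B_*).$$

This is trivially true when $\lambda\le\delta$, which covers level 0.

Now consider the successful sweep, and let $\rho=B_*/(B-B_*)$. Its hit segments have total loss

$$\Gamma\le(\lambda+2\delta)B_*\le\rho\big(\mathrm{amb}(\mathcal L_*)+3\delta(B-B_*)\big).$$

The additive term in Lemma 3(2) is $3\delta\big(B_*+\sqrt{B_*(B-B_*)}\big)\le 9\delta B/2=\varepsilon/2$.

A segment that does not end in a mark either starts at a mark or ends the sweep. So a sweep has at most $2M+1$ segments, each needing $O(\log(d/\xi))$ estimates. There are $O(\log(1/\delta))$ sweeps. Queries are prepared as in Theorem 1. ■

**Corollary 2.1.** *For independent inputs of known distributions, $\tilde O(K^3\varepsilon^{-2}\log2d)$ queries find at most $K$ landmarks in total that are $\big(\frac{k}{K+1-k},\varepsilon\big)$-competitive with every set of at most $k\le K$ landmarks.*

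PROOF: Take $w_i=1$ and $B=M=K+1$. ■

**Corollary 2.2.** *For independent inputs of known distributions, $\tilde O(N^3\varepsilon^{-2}\log2d)$ queries find a grid with at most $N$ cells and a target distinction for each cell. If $N\ge N_*^{1+1/\gamma}$ with $\gamma>0$, its expected error is at most $1+2\sqrt\gamma+2\gamma$ times that of the best labeled grid with at most $N_*$ cells, plus $2\varepsilon$.*

PROOF: Take $w_i=\log_2(1+1/i)$, $B=\log_2(N+1)$ and $B_*=\log_2N_*$. Then $M=N$, $w_M\ge1/N$ and $\rho\le\gamma$. Label each cell with the most frequent output among $s=\lceil4/\varepsilon^2\rceil$ samples from it. The empirical output distribution has expected Euclidean distance at most $1/\sqrt s$ from the true one. So the labels add at most $2/\sqrt s\le\varepsilon$ to the expected error. ■

### 4.4 Optimality of the ratio

Our hard models have two target distinctions and are given as circuits, so opening the black box does not help. Each reduction produces constants $y$ and $y'>cy$ with the following properties.

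- In the YES case, some competitor has ambiguity at most $y$.
- In the NO case, every set within the algorithm's budget has ambiguity at least $y'$.

The expected ambiguity of an algorithm's output can be estimated by repeated runs and sampling. So a randomized polynomial time algorithm with ratio $c$ and additive term $\varepsilon=(y'-cy)/2$ would distinguish the cases.

A *unique game* is a biregular bipartite graph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge. A labeling $\sigma$ satisfies $e=(a,b)$ if $\pi_e(\sigma(b))=\sigma(a)$. The Unique Games Conjecture [Khot, 2002] says that for every $\eta>0$ there is an $R$ for which it is NP-hard to tell whether some labeling satisfies a $1-\eta$ fraction of the edges, or none satisfies more than an $\eta$ fraction.

We use the following consequence of the "It Ain't Over Till It's Over" theorem [Mossel et al., 2010]. See [Svensson, 2013] and [Manurangsi, 2017, Theorem 11 and its footnotes]. About degree-$r$ influences we need only that those of a $\{0,1\}$-valued function are nonnegative, sum to at most $r$, and are permuted along with the coordinates.

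**Fact 1.** *For all $m\ge2$ and $\zeta\in(0,1)$ there are integers $t,r$ and a number $\kappa>0$ such that the following holds for every $R$. Let $g_1,\dots,g_t:\mathbb Z_m^R\to\{0,1\}$ have means at most $1-1/m$. Suppose no coordinate has degree-$r$ influence above $\kappa$ on two of them. Pick $x$ uniformly, free each coordinate independently with probability $\zeta$, and let $C$ be the set of points that agree with $x$ on the remaining coordinates. Then all the $g_i$ equal 1 throughout $C$ with probability less than $\zeta$.*

**Theorem 3.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix integers $1\le k\le K$ and $1\le c<(K+1)/(K+1-k)$. For some $\varepsilon>0$, no randomized polynomial time algorithm for Problem 1 guarantees $\mathbb E\,\mathrm{amb}(\mathcal L)\le c\cdot\mathrm{amb}(\mathcal L_*)+\varepsilon$ for all $\mathcal L_*$ with at most $k$ landmarks per variable. This holds even for $n=K+2$.*

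PROOF: Let $m=K+1$ and fix a small rational $\zeta<1/8$. Take $t,r,\kappa$ from Fact 1, and a unique game with $\eta<\min\{\zeta/t,\ \zeta\kappa^2/(tr)^2\}$.

*A selection problem.* An *item* is a pair $(b,z)$ with $b$ a right vertex and $z\in\mathbb Z_m^R$. Adding the same constant to every coordinate of $z$ groups the items into *orbits* of size $m$.

Draw a random set $S$ of items as follows. Pick a uniform left vertex $a$ and $t$ independent uniform edges $(a,b_i)$, with permutations $\pi_i$. Pick $x$ and $C$ as in Fact 1, and let

$$S=\{(b_i,\,z\circ\pi_i): 1\le i\le t,\ z\in C\}.$$

Call $S$ *proper* if it has at most one item in each orbit. For a selection $T$ of items, let

$$Q(T)=\Pr[S\text{ is proper and }S\not\subseteq T].$$

In the YES case, let $\sigma$ be the good labeling. Select the items $(b,z)$ with $z_{\sigma(b)}\in\{0,\dots,k-1\}$. This takes $k$ items from each orbit. With probability at least $1-2\zeta$, all $t$ edges are satisfied and coordinate $\sigma(a)$ is not freed. This event is independent of $x$. When it occurs, every $(b,z)\in S$ has $z_{\sigma(b)}=x_{\sigma(a)}$. Then $S$ is proper, and it lies in $T$ with conditional probability $k/m$. Hence

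$$Q(T)\le1-k/m+2\zeta .$$

The distribution of $S$ has polynomial size and can be computed. We may therefore assume that $S$ is proper with probability at least $1-2\zeta$, since otherwise the answer is NO.

In the NO case, let $T$ have at most $m-1$ items in each orbit. Let $\chi_b(z)$ indicate that $(b,z)\in T$. Its mean is at most $1-1/m$. Let $I_b$ be the set of coordinates with degree-$r$ influence above $\kappa$ on $\chi_b$, so that $|I_b|\le r/\kappa$.

Suppose $\Pr[S\subseteq T]>2\zeta$. Apply Fact 1 to $g_i(z)=\chi_{b_i}(z\circ\pi_i)$. With probability more than $\zeta$, two of the sets $\pi_i(I_{b_i})$ intersect. By symmetry, the first two intersect with probability at least $\zeta/t^2$.

Label each $b$ by a random element of $I_b$. Independently, label each $a$ by a random element of $\pi_e(I_b)$ for a random edge $e=(a,b)$. Use any label when a set is empty. This satisfies an expected fraction of at least $(\zeta/t^2)(\kappa/r)^2>\eta$ of the edges, a contradiction. Hence

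$$Q(T)\ge1-4\zeta .$$

*The model.* Each orbit $v$ becomes a variable with values $1,\dots,m+1$, where $\Pr[X_v>i]=\zeta^i$ for $i\le m$. Number the items of the orbit $1,\dots,m$, and identify item $i$ with the landmark $i+1$. For a proper $S$, let $f_S$ be the product of the indicators $\mathbf 1[X_v>i]$ over its items $(v,i)$. Since $|S|\le tm^R$, its mean $q_S$ is at least the constant $q=\zeta^{tm^{R+1}}$.

By independence, the ambiguity of a landmark set for $f_S$ is

$$2q_S\Big(1-\prod_{(v,i)\in S}\phi_{v,i}\Big),\qquad\phi_{v,i}=\zeta^{-i}\,\mathbb E\big[\Pr[X_v>i\mid\text{interval of }X_v]^2\big]\le1 .$$

If landmark $i+1$ is present, then $\phi_{v,i}=1$. If it is absent, the interval containing $i+1$ also contains $i$, so it has probability at least $\zeta^{i-1}(1-\zeta)$. It contributes at most $\zeta^{2i}/(\zeta^{i-1}(1-\zeta))\le2\zeta^{i+1}$ to the expectation. Later intervals contribute at most $\zeta^{i+1}$, and earlier ones nothing. Thus $\phi_{v,i}\le3\zeta$. So the ambiguity for $f_S$ is 0 if all items of $S$ are selected, and otherwise lies between $2q_S(1-3\zeta)$ and $2q_S$.

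Add uniform binary variables that choose each proper $S$ with probability $\Pr[S]\,q/q_S$, and choose nothing with the remaining probability. Logarithmically many bits achieve this up to total variation distance $q\zeta$. The model outputs $f_S$, or 0 if nothing is chosen.

Each added variable has one possible landmark. It fits in the budget and never increases ambiguity, so we may assume it is present. Then a set $\mathcal L$ that selects $T$ satisfies

$$2q(1-3\zeta)Q(T)-q\zeta\le\mathrm{amb}(\mathcal L)\le2qQ(T)+q\zeta .$$

We can take $y=2q(1-k/m+3\zeta)$ and $y'=2q(1-8\zeta)$. Since $c(1-k/m)<1$, we have $y'>cy$ for small $\zeta$. ■

For a shared budget we use the Small Set Expansion Hypothesis [Raghavendra and Steurer, 2010], only through the following consequence.

**Fact 2** [Manurangsi, 2017, Lemma 4]. *Under that hypothesis, for every $\eta>0$ it is NP-hard to distinguish two cases for a hypergraph $(V,E)$. In the YES case, $V$ splits into two halves that each contain at least $(1/2-\eta)|E|$ hyperedges. In the NO case, every set of at most $|V|/2$ vertices contains at most $\eta|E|$ hyperedges.*

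**Theorem 4.** *Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\theta\in(0,1)$ and $1\le c<1/(1-\theta)$. For some $\varepsilon>0$, no randomized polynomial time algorithm, given $f$ and $K$, finds at most $K$ landmarks in total with $\mathbb E\,\mathrm{amb}(\mathcal L)\le c\cdot\mathrm{amb}(\mathcal L_*)+\varepsilon$ for all $\mathcal L_*$ with at most $\theta K$ landmarks. This holds even for uniform binary inputs.*

PROOF: Choose $\alpha=a/2^h\in(0,\theta)$, with $a$ and $h$ integers, such that $c(1-\alpha)<1$. Let $\zeta=2h\eta$, with $\eta$ so small that $\alpha+2\zeta<\theta(1-\zeta)$ and $c(1-\alpha+2\zeta)<1-2\zeta$.

Let $W=E^h$. Call $u,v\in W$ adjacent if $u_i\cap v_i\neq\emptyset$ for every $i$, and write $N(u)$ for the set of neighbors of $u$. By duplicating hyperedges we may assume that $W$ is large.

In the YES case, choosing a half in each coordinate gives $2^h$ disjoint classes in $W$, with no adjacencies between classes. Each has density at least $2^{-h}(1-\zeta)$. Let $Z$ be the union of $a$ classes. Then $Z$ has density at least $\alpha-\zeta$. Its neighborhood $N(Z)$ avoids the other classes, so it has density at most $\alpha+\zeta$.

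In the NO case, any two subsets of $E^h$ of density above $h\eta$ contain an adjacent pair, one from each. For $h=1$ this holds because each subset covers more than half of $V$. For larger $h$, consider in each subset the first coordinates whose fibers have density above $(h-1)\eta$. These have density above $\eta$. Choose an intersecting pair of them and apply induction to the two fibers. It follows that a set of density at most $1-\zeta$ contains $N(u)$ for at most a $\zeta$ fraction of all $u$.

The model has a bit $x_v$ for each $v\in W$. It has $O(\log(|W|/\zeta))$ further bits, which choose $u\in W$ within total variation distance $\zeta$ of uniform. It outputs the parity of the bits $x_v$ with $v\in N(u)$. A landmark set is now a set of variables. If it consists of the choosing bits and $T\subseteq W$, its ambiguity is $\frac12\Pr[N(u)\not\subseteq T]$. Omitting choosing bits cannot lower this.

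Let $K=\lfloor(1-\zeta)|W|\rfloor$. In the YES case, $N(Z)$ and the choosing bits make at most $\theta K$ landmarks, with ambiguity at most $y=(1-\alpha+2\zeta)/2$. In the NO case, any $K$ landmarks have ambiguity at least $y'=(1-2\zeta)/2>cy$. ■

### 4.5 Discussion

Theorem 3 matches the ambiguity ratio of Theorem 1 for every pair $1\le k\le K$. Theorem 4 matches Corollary 2.1, whose ratio is at most $1/(1-\theta)$ when $k\le\theta K$. We do not claim that the ratios for classification error or for cell budgets are optimal.

Some additive term is needed, since the model may be constant except at one hidden point. The guarantees hold in expectation. For ambiguity, Markov's inequality shows that a run is within $\varepsilon$ of the expected bound with probability at least $\varepsilon/2$. Repeating the algorithm and keeping the set of least estimated ambiguity therefore gives a high-probability guarantee, with additive term $O(\varepsilon)$.

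## 5 Related Work

[Sanghi et al., 2005] introduced the black box problem and solved it by sampling and binary search. Their sample size is inversely proportional to the volume of the cells next to a landmark. For the parity of $d$ midpoint thresholds it is exponential in $d$, while Corollary 2.1 is polynomial. They recover exact positions when their assumption holds, which our algorithms do not attempt. [Black et al., 2026] give query bounds for exact recovery when each class is a single box.

Separating explicitly given points by the fewest axis-parallel cuts has a $d$-approximation [Călinescu et al., 2005]. [Kozma and Tan, 2026] give exact algorithms in the plane. Grid partitions of explicit arrays are studied by [Muthukrishnan and Suel, 2005]. For the related problem of tensor clustering, [Jegelka et al., 2009] optimize each variable separately and obtain a ratio linear in $d$. Section 2 shows why that approach loses such a factor.

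The closest results concern binary variables, where a landmark set is a set of variables and ambiguity is submodular. [Blais et al., 2018] use this to distinguish functions $\varepsilon/16$-close to depending on $k$ variables from those $\varepsilon$-far from depending on $4k$. Their Lagrangian method, like that of [Hayrapetyan et al., 2005] for graph cuts, gives a trade-off of the same form as ours, so we do not claim that form as new for $n=2$. [Iyer et al., 2021] obtain additive error $\varepsilon$ with $O(k/\varepsilon^2)$ variables. These are testers, and their query counts do not depend on $d$.

Corollary 2.1 gives an error factor below 3 with $4k$ landmarks, and additive error $\varepsilon$ with $O(k/\varepsilon^2)$ landmarks, for every $n$. For $n>2$ submodularity fails, because nearby landmarks of one variable can substitute for each other.

Several of our tools have precedents. Paying equally for many items, of which a competitor can save only a few, is the idea of the local-ratio method [Bar-Yehuda and Even, 1985] and of Frequent Directions [Ghashami et al., 2016], where a ratio of the same form appears. The telescoping sum of projections is used for truncated tensor decompositions by [Vannieuwenhoven et al., 2012]. Algorithm Split resembles methods for near-equitable cake cutting [Cechlárová and Pillárová, 2012]. The random set in Theorem 3 is the test of [Bansal and Khot, 2009], and the intersection graph in Theorem 4 comes from [Manurangsi, 2017].

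## 6 Conclusions and Future Work

When the inputs are independent with known distributions, every black box admits efficient approximate landmark discovery. The ratio depends only on how the budget compares with the competitor's. For ambiguity under landmark budgets, it is the best possible under the stated complexity assumptions.

Three questions remain. The first is whether the cubic dependence of the query bounds on $K$ can be lowered. The second is the best ratio for classification error. The third concerns correlated inputs and oblique boundaries. There the averaging operators need not commute, and Lemma 3 would need a replacement.
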